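# Sharp and Time-Uniform Flow Comparison for Metropolis-Corrected Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

A round-trip sampler pulls the current configuration back to an intermediate one, proposes a fresh forward path, and applies a Metropolis test. Its one-step stationary flow between two regions is known to lie within $\sqrt D$ of the flow of an ideal data-augmentation chain, where $D$ is the path Kullback–Leibler divergence used in training. We strengthen this comparison in three ways.

For one step, we prove a sharp entropy inequality for the whole flow matrix and find the best constant in the $\sqrt D$ bound, which is $3\sqrt6/16$. For $n$ steps, we bound the error by $\sqrt{D\min(n,1/\gamma)}$, where $\gamma$ is the spectral gap of the ideal chain. Outside one set of mass $O(D/(\varepsilon^2\gamma))$, the flow out of every region of mass at most $1/2$ has relative error $O(\varepsilon)$ at every lag. We also determine, up to universal constants, the worst-case sampling error after $n$ corrections of a forward sample. No bound on the path weights is assumed.

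## 1 Introduction

Learned path samplers are trained to make an average discrepancy small, and are then corrected by a Metropolis test. The test preserves the target, but it may suppress the rare moves that connect separated regions. It is therefore useful to know how much transport the training loss guarantees.

The paper introducing Neural Non-Equilibrium Hamiltonian Monte Carlo (NHMC) addresses this question for one step (Anonymous, 2026). Its Theorem 3 compares the accepted flow $F_{k\ell}$ between two regions with the flow $\Omega_{k\ell}$ of an ideal data-augmentation chain (Tanner & Wong, 1987):

$$|F_{k\ell}-\Omega_{k\ell}|\le \mathbb E[\delta(U)]\le\sqrt D. \tag{1}$$

Here $\delta$ is the total variation (TV) error of the conditional proposal and $D$ is the path Kullback–Leibler (KL) divergence. For two complementary regions, Qian (2026, Appendix A.5) also records that $F\le\Omega$. These bounds guarantee no flow when $\Omega_{k\ell}\le\sqrt D$, and they concern a single transition.

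Diffusion-path samplers have the same conditional structure (Chen et al., 2026; Hill, 2026). Chen et al. bound the ideal gap and ask about the mixing time of the corrected chain. Oberdörster (2026) gives a mixing bound in terms of the largest rejection probability on a domain and the probability of leaving it.

Multiplicative comparisons for hybrid Gibbs samplers use conditional conductances or gaps (Ascolani et al., 2026; Qin et al., 2025). For an independence proposal with unbounded weights, these can vanish at every intermediate configuration, however small $D$ is. Weak Poincaré comparisons allow such weights, at the price of an additive remainder (Andrieu et al., 2022; Power et al., 2024; Qin, 2025; Gao et al., 2026). Like approximate conductance (Lovász & Simonovits, 1993), they yield convergence bounds consisting of a geometric term and a floor. The perturbation bounds of Negrea & Rosenthal (2021) require a small operator-norm error. Lin et al. (2023) use Hellinger distance to obtain square-root error amplification for graphical models, under a uniform bound on the kernel error.

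We compare the two chains using only $D$ and, where stated, the ideal gap. The main result is a relative flow comparison that holds at all lags simultaneously outside one small set. That set comes from an obstacle problem familiar from the maximal ergodic theorem (Garsia, 1965), divisible sandpiles (Levine & Peres, 2010), and flow diffusion (Fountoulakis et al., 2020). Removing a small set around damaged edges is also the idea of expander pruning (Saranurak & Wang, 2019; Peng et al., 2026), which preserves a lower bound on conductance. Here we preserve the individual flows of the unmodified chain. The proofs are in the appendices, and Section 4 gives matching examples.

## 2 Round-Trip Kernels and Conditional Mismatch

### 2.1 Path laws and the two kernels

We use the setting of Anonymous (2026, Appendix B). All spaces are standard Borel. A path consists of an intermediate configuration $u$ and a record $a$, and has endpoint $\mathsf E(u,a)$. The reverse and forward path laws are

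$$P(du,da)=\rho(du)h(da\mid u),\qquad Q(du,da)=q_0(du)f(da\mid u). \tag{2}$$

The endpoint law under $P$ is the target $\pi$, and $D=D_{\rm KL}(Q\|P)$. The kernels $h$ and $f$ have jointly measurable densities with respect to a common measure.

From $x$, the round-trip kernel $K$ draws $(u,a)$ from $P$ conditioned on endpoint $x$, and proposes $a'\sim f(\cdot\mid u)$. It moves to $\mathsf E(u,a')$ with probability

$$1\wedge\frac{h(a'\mid u)f(a\mid u)}{h(a\mid u)f(a'\mid u)}.$$

The ideal kernel $K_\star$ draws $a'\sim h(\cdot\mid u)$ and always moves. Both kernels are $\pi$-reversible.

### 2.2 Flows and mismatch

Inner products and norms are those of $L^2(\pi)$. The stationary flows at lag $n$ are

$$F_n(A,B)=\langle \mathbf 1_A,K^n\mathbf 1_B\rangle,\qquad \Omega_n(A,B)=\langle \mathbf 1_A,K_\star^n\mathbf 1_B\rangle .$$

For a countable measurable partition $\{A_k\}$, write $F_{k\ell}=F_1(A_k,A_\ell)$ and $\Omega_{k\ell}=\Omega_1(A_k,A_\ell)$. Let $m_k(u)$ be the probability under $h(\cdot\mid u)$ that the endpoint lies in $A_k$.

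The Dirichlet forms are $\mathcal E(g)=\langle g,(I-K)g\rangle$ and $\mathcal E_\star(g)=\langle g,(I-K_\star)g\rangle$. Define

$$\gamma=\inf_{\operatorname{Var}_\pi g>0}\frac{\mathcal E_\star(g)}{\operatorname{Var}_\pi g}\in[0,1],\qquad \tau_n=\sum_{j=0}^{n-1}(1-\gamma)^j\le\min\{n,1/\gamma\}.$$

Let $\delta(u)$ be the TV distance between $f(\cdot\mid u)$ and $h(\cdot\mid u)$, and let $d(u)=D_{\rm KL}(f(\cdot\mid u)\|h(\cdot\mid u))$. We measure the conditional mismatch by

$$\eta=\mathbb E_\rho\big[1-e^{-d(U)}\big],\qquad\text{which satisfies}\quad \eta\le1-e^{-D}\le D. \tag{3}$$

To see the first inequality, suppose $D<\infty$ and put $\tilde\rho=e^{-d}\rho/(1-\eta)$. The chain rule gives

$$D=D_{\rm KL}(q_0\|\rho)+\mathbb E_{q_0}[d]=D_{\rm KL}(q_0\|\tilde\rho)-\log(1-\eta).$$

In particular, $\eta=1-e^{-D}$ when $q_0=\tilde\rho$. Like $K$ itself, $\eta$ does not depend on $q_0$.

## 3 Inter-Region Flow at All Lags

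### 3.1 One step

Let $\phi(t)=t\log t-t+1$, with $\phi(0)=1$. A pair with $\Omega_{k\ell}=0$ has $F_{k\ell}=0$ and contributes zero below.

**Theorem 1 (Sharp stationary flow comparison).** *For every partition,*

$$\sum_{k<\ell}\Big(\sqrt{F_{k\ell}}-\sqrt{\Omega_{k\ell}}\Big)^2\le\sum_{k<\ell}\Omega_{k\ell}\,\phi\Big(\frac{F_{k\ell}}{\Omega_{k\ell}}\Big)\le\eta. \tag{4}$$

*For $k\ne\ell$,*

$$|F_{k\ell}-\Omega_{k\ell}|\le\min\Big\{\mathbb E_\rho[(m_k\vee m_\ell)\,\delta],\ \frac{3\sqrt6}{16}\sqrt\eta\Big\}. \tag{5}$$

*The constant $1$ in (4) and the constant $3\sqrt6/16$ in (5) are optimal, even if $\eta$ is replaced by $D$.*

Inequality (5) improves both bounds in (1). Inequality (4) changes the scale at which the comparison is informative: the accepted flow is positive as soon as $\Omega_{k\ell}>1-e^{-D}$. For example, if $\Omega_{k\ell}=0.04$ and $D=0.0025$, then (1) allows zero flow, whereas (4) gives $F_{k\ell}\ge0.0225$.

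### 3.2 Many steps

Adding one-step errors would give a bound of order $n\sqrt D$. The error in fact grows at most like $\sqrt{nD}$, and the bound stops growing at the ideal relaxation time.

**Theorem 2 (Time-uniform flow comparison).** *For all measurable $A,B$ and all $n\ge1$,*

$$\Big|\sqrt{F_n(A,A^c)}-\sqrt{\Omega_n(A,A^c)}\Big|\le\sqrt{n\eta}, \tag{6}$$

$$|F_n(A,B)-\Omega_n(A,B)|\le2\sqrt{\eta\,\tau_n\,\Omega_n(B,B^c)}\le\sqrt{\eta\,\tau_n}. \tag{7}$$

*The constant in (6) is optimal for each $n$. The first bound in (7) is optimal within a factor $2$ for each $n$ and each $\gamma>0$.*

A chain started from $\pi(\cdot\mid A)$ lies in $B$ at time $n$ with probability $F_n(A,B)/\pi(A)$. Theorem 2 therefore controls the entire sector-relaxation curve, whose first step is described in Anonymous (2026, Section 3.3). The kernel $K$ need not have a gap or be irreducible.

### 3.3 Relative error outside an exceptional set

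A small $D$ cannot control the relative error for every region, because the proposal may omit a rare region entirely. The next theorem shows that one small set accounts for all such failures.

For a measurable set $G$, define the trace form

$$\mathcal E^G(g)=\inf\{\mathcal E(v):v\in L^2(\pi),\ v=g\text{ on }G\},$$

and define $\mathcal E_\star^G$ in the same way. These forms describe the flow between successive visits to $G$, including flow carried by excursions outside $G$.

**Theorem 3 (Relative flow comparison).** *Let $\gamma>0$ and $0<\varepsilon\le1/2$, and suppose $\eta\le\varepsilon^2\gamma/8$. There is a set $G$ with*

$$\pi(G^c)\le\frac{4\eta}{\varepsilon^2\gamma}\le\frac{4D}{\varepsilon^2\gamma}$$

*for which the following statements hold.*

*(a) For every $A\subseteq G$ with $\pi(A)\le1/2$, every measurable $B$, and every $n\ge1$,*

$$|F_n(A,B)-\Omega_n(A,B)|\le8\varepsilon\sqrt{\Omega_n(A,A^c)\,\Omega_n(B,B^c)}. \tag{8}$$

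*In particular, $|F_n(A,A^c)-\Omega_n(A,A^c)|\le8\varepsilon\,\Omega_n(A,A^c)$.*

*(b) For every $g\in L^2(\pi)$,*

$$(1-\varepsilon)^2\,\mathcal E_\star^G(g)\le\mathcal E^G(g)\le\mathcal E_\star^G(g). \tag{9}$$

*(c) For every mean-zero $g\in L^2(\pi)$ that vanishes outside $G$,*

$$\sum_{j\ge0}\langle g,K_\star^jg\rangle\le\sum_{j\ge0}\langle g,K^jg\rangle\le(1-\varepsilon)^{-2}\sum_{j\ge0}\langle g,K_\star^jg\rangle. \tag{10}$$

*For $\varepsilon\le1/9$, the bound on $\pi(G^c)$ is optimal up to a universal constant, for each of (a) and (b).*

The set $G$ does not depend on the region, the lag, or the observable. The region $A$ may be arbitrarily rare.

Part (b) also compares transitions that pass through other regions. The capacity of disjoint sets $A,B\subseteq G$ is the infimum of $\mathcal E^G(g)$ over functions equal to $1$ on $A$ and $0$ on $B$. Every such capacity is thus within a factor $(1-\varepsilon)^2$ of its ideal value.

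### 3.4 Relaxation from a forward sample

The sampler comes with an initial law, namely the endpoint law $q$ of one forward path. Its density with respect to $\pi$ need not be bounded or square-integrable.

**Theorem 4 (Worst-case error after correction).** *If $\gamma>0$ and $D<\infty$, then for every $n\ge0$,*

$$d_{\rm TV}(qK^n,\pi)\le\min\Big\{\sqrt D,\ (1-\gamma)^n\sqrt D+\frac{5D}{\sqrt\gamma}\Big\}. \tag{11}$$

*Conversely, for all $D_0,\gamma\in(0,1]$ and $n\ge0$, there is a model with ideal gap $\gamma$ and $D\le D_0$ such that*

$$d_{\rm TV}(qK^n,\pi)\ge\frac1{18}\min\Big\{\sqrt{D_0},\ (1-\gamma)^n\sqrt{D_0}+\frac{D_0}{\sqrt\gamma}\Big\}.$$

When $D\ll\gamma$, correction therefore lowers the worst-case error from order $\sqrt D$ to order $D/\sqrt\gamma$, at the rate of the ideal chain. When $\gamma\le D\le1$, it cannot improve the worst-case order.

## 4 Exactly Solvable Examples

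### 4.1 A two-sector model

Let $\pi(1)=w\le1/2$ and $\pi(0)=1-w$. Under $P$, the intermediate configuration equals a symbol $*$ with probability $\gamma$, independently of the endpoint $x$. Otherwise it equals $x$. The record is the endpoint itself, so $h(\cdot\mid*)=\pi$.

Take $f=h$ at $u=0,1$, and take $f(1\mid*)=sw$ with $0\le s\le1$. The accepted flow is

$$\gamma\min\{w(1-sw),(1-w)sw\}=s\gamma w(1-w).$$

Write $\Pi$ for averaging under $\pi$ and $\mathrm{kl}$ for the binary KL divergence. Then

$$K_\star=I-\gamma(I-\Pi),\qquad K=I-s\gamma(I-\Pi),\qquad \eta=\gamma\big(1-e^{-\mathrm{kl}(sw\|w)}\big). \tag{12}$$

The path bijection required by the NHMC framework is the swap $(u,a)\mapsto(a,u)$ on $\{0,1,*\}^2$.

### 4.2 Optimality of the flow bounds

Choose $q_0=\tilde\rho$, so that $\eta=1-e^{-D}$. In each limit below $\eta\to0$, and hence $D/\eta\to1$.

**Inequality (4).** Fix $s<1$ and let $w\to0$. Then $\eta\sim\gamma w\phi(s)$, while the entropy sum equals $\gamma w(1-w)\phi(s)$. The entropy bound is thus asymptotically attained at every flow ratio $s\in[0,1)$. At $s=0$ the two sums in (4) coincide.

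**Inequality (5).** Take $\gamma=1$, $w=1/4$, and $s\uparrow1$. Then $\Omega_{01}-F_{01}=3(1-s)/16$ and $\eta\sim(1-s)^2/6$. The ratio $(\Omega_{01}-F_{01})/\sqrt\eta$ tends to $3\sqrt6/16$.

**Inequalities (6) and (7).** Take $s=0$, so that $\eta=\gamma w$. Between the two sectors, $F_n=0$ and $\Omega_n=(1-w)\eta\tau_n$. Letting $w\to0$ proves the claim about (7). Letting also $\gamma\to0$ proves the claim about (6).

**The exceptional set.** Take $s=1-9\varepsilon$. Inequality (8) fails for $A=\{1\}$, $B=\{0\}$, and $n=1$. Inequality (9) fails for $G=\{0,1\}$. Either conclusion therefore forces $\pi(G^c)\ge w$. Bounding KL by $\chi^2$ gives

$$\eta\le\gamma w(1-s)^2/(1-w)\le162\,\varepsilon^2\gamma w.$$

Hence $\pi(G^c)\ge\eta/(162\,\varepsilon^2\gamma)$.

### 4.3 The lower bound in Theorem 4

We take $Q=yP/Z$ for a function $y(u,x)\ge0$, where $Z=\mathbb E_P[y]$. Then

$$D\le\chi^2(Q\|P)\le\mathbb E_P[(1-y)^2]/Z^2.$$

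First let $w=1/2$ and $t=\sqrt{D_0}$. Put $y=1+t$ at $x=0$ and $y=1-t$ at $x=1$. Then $D\le D_0$ and $s=1-t$. The error at time $n$ is

$$\tfrac t2(1-s\gamma)^n\ge\tfrac12(1-\gamma)^n\sqrt{D_0}.$$

Next let $t=\max\{\sqrt\gamma,\sqrt{D_0}/2\}$ and $w=D_0/(8t^2)\le1/2$. Put $y=1$ at $x=0$, $y(1,1)=1-t$, and $y(*,1)=0$. Then $1/2\le Z\le1$ and $D\le4w(\gamma+t^2)\le D_0$. Here $s=0$, so $K=I$. With $\alpha=(1-t)(1-\gamma)$, the error at every time is

$$w-q(1)=\frac{w(1-w)(1-\alpha)}{Z}\ge\frac{wt}{2}\ge\frac1{16}\min\Big\{\frac{D_0}{\sqrt\gamma},\sqrt{D_0}\Big\}.$$

Choose the model with the larger error and use $\max\{a/2,b/16\}\ge(a+b)/18$.

## 5 Discussion and Conclusion

The training divergence controls flows down to order $D$. When it is also small compared with the ideal gap, the corrected chain reproduces the ideal flows in relative terms, at all lags, outside a set whose size has optimal order.

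The ideal gap must be estimated separately, for instance by the bounds of Chen et al. (2026) for diffusion paths. The exceptional set is defined through the conditional mismatch, and we give no efficient membership test for it. For large $D$, the examples show that the divergence alone cannot exclude trapping. Appendix C.3 gives a comparison for that regime in terms of the lower tail of $f/h$.

## A One-Step Estimates

### A.1 The accepted pair measure

Draw $U\sim\rho$ and then two independent records from $h(\cdot\mid U)$. Let $X,X'$ be their endpoints and $r,r'$ their ratios $f/h$. Write $\mathbb E$ for this expectation and $\mathbb E_u$ for the expectation given $U=u$. Note that $\mathbb E_u[r]\le1$. Set

$$R=r\wedge r',\qquad \Delta g=g(X)-g(X').$$

At fixed $u$, accepted pairs have density $\min\{h(a)f(a'),f(a)h(a')\}$. This equals $h(a)h(a')R$ when both target densities are positive, and it vanishes otherwise. Thus, for $k\ne\ell$,

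$$F_{k\ell}=\mathbb E[R;\,X\in A_k,X'\in A_\ell],\qquad \mathcal E(g)=\tfrac12\mathbb E[R(\Delta g)^2]. \tag{13}$$

The ideal quantities are obtained by replacing $R$ with $1$.

The first lemma is the known positivity of independence Metropolis updates and its consequence for hybrid chains (see Power et al., 2024). We include the proof.

**Lemma 1 (Operator order).** *We have $0\le K_\star\le K\le I$. In particular, $\mathcal E\le\mathcal E_\star$.*

*Proof.* First, $\langle g,K_\star g\rangle=\mathbb E[(\mathbb E[g(X)\mid U])^2]\ge0$. Now fix $u$ and let $S(t)=h(r>t\mid u)$. Since $R=\int_0^\infty\mathbf 1\{r>t\}\mathbf 1\{r'>t\}\,dt$,

$$\tfrac12\mathbb E_u[R(\Delta g)^2]=\int_0^\infty S(t)\min_b\mathbb E_u[(g(X)-b)^2;\,r>t]\,dt\le\operatorname{Var}_u(g(X)).$$

The last step uses $\int_0^\infty S\le1$. Averaging over $u$ gives $0\le\mathcal E\le\mathcal E_\star$. □

**Lemma 2 (Entropy of accepted pairs).**

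$$\tfrac12\mathbb E[(1-\sqrt R)^2]\le\tfrac12\mathbb E[\phi(R)]\le\eta. \tag{14}$$

*Proof.* The first inequality follows from $\phi(t)-(1-\sqrt t)^2=2\sqrt t\,\phi(\sqrt t)\ge0$.

Fix $u$. Put $Y=\phi(r\wedge1)\in[0,1]$, define $Y'$ from $r'$ in the same way, and set

$$d_-=\mathbb E_u[Y],\qquad d_+=\mathbb E_u[\phi(r\vee1)]=\int_1^\infty S(t)\log t\,dt.$$

Then $d_-+d_+\le d(u)$, with equality when $d(u)$ is finite.

Split $\phi(R)=\phi(R\wedge1)+\phi(R\vee1)$. The first term is $Y\vee Y'\le Y+Y'-YY'$. Its mean is therefore at most

$$2d_--d_-^2\le2(1-e^{-d_-}).$$

The mean of the second term is $J=\int_1^\infty S(t)^2\log t\,dt$.

Suppose $d_+\le3/2$. For $t\ge1$ we have $S(t)\le S(1)\le1-d_-\le e^{-d_-}$. Also $x\le2(1-e^{-x})$ on $[0,3/2]$, by concavity and the endpoint values. Hence

$$J\le e^{-d_-}d_+\le2e^{-d_-}(1-e^{-d_+}).$$

The two means sum to at most $2(1-e^{-d_--d_+})$.

Suppose $d_+>3/2$. Markov's inequality gives $S(t)\log t\le(\log t)/t\le1/e$ for $t\ge1$, so $J\le1/e$. The two means sum to at most $1+1/e<2(1-e^{-3/2})$.

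In both cases $\mathbb E_u[\phi(R)]\le2(1-e^{-d(u)})$. Average over $u$. □

### A.2 Proof of Theorem 1

Jensen's inequality and (13) give

$$\Omega_{k\ell}\,\phi(F_{k\ell}/\Omega_{k\ell})\le\mathbb E[\phi(R);\,X\in A_k,X'\in A_\ell].$$

By symmetry, the right sides sum over $k<\ell$ to at most $\frac12\mathbb E[\phi(R)]$. Lemma 2 and $\phi(t)\ge(1-\sqrt t)^2$ prove (4).

For (5), fix $u$ and suppress it in the notation. Let $C_k,C_\ell$ be the sets of records with endpoints in $A_k,A_\ell$. By symmetry assume $p=m_k\le p'=m_\ell$, so that $p\le1/2$. The case $p=0$ is trivial. The conditional accepted flow is

$$\Phi=\int_0^\infty S_k(t)S_\ell(t)\,dt,\qquad S_j(t)=h(C_j\cap\{r>t\}).$$

*Upper bound.* We have

$$\Phi\le\min\{p'f(C_k),\,pf(C_\ell)\}\le\frac{pp'}{p+p'}f(C_k\cup C_\ell)\le pp'+\frac{pp'}{p+p'}\,\delta.$$

The last coefficient is at most $\min\{p',1/4\}$. The inequality of Bretagnolle & Huber (1979) states that $\delta\le\sqrt{1-e^{-d}}$. Hence $\Phi-pp'$ is at most both $p'\delta$ and $\frac14\sqrt{1-e^{-d}}$.

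*Lower bound.* We have $(p'-S_k)(p'-S_\ell)\ge0$ and $S_k+S_\ell\ge S-(1-p-p')$. Therefore $S_kS_\ell\ge p'(S-1+p)_+$. Let $r^\uparrow$ be the increasing quantile function of $r$. Integration gives

$$\Phi\ge p'y,\qquad y=\int_0^p r^\uparrow(t)\,dt\le p.$$

Set $x=p-y$. Then $x\le\mathbb E_u[(1-r)_+]=\delta$, and

$$pp'-\Phi\le p'x\le\min\{p'\delta,\ (1-p)x\}.$$

It remains to bound $(1-p)x$ when $x>0$. Jensen's inequality on $(0,p)$ and $(p,1)$ gives $d\ge\mathrm{kl}(p-x\|p)$; this is trivial if $d=\infty$. Taylor's formula, followed by Jensen's inequality for the density $2(x-t)/x^2$ on $(0,x)$, gives

$$d\ge\int_0^x\frac{(x-t)\,dt}{(p-t)(1-p+t)}\ge\frac{x^2}{2p(1-p)-\frac23(1-2p)x-\frac13x^2}.$$

Since $1-e^{-d}\ge d/(1+d)$, it follows that

$$x^2\le N(1-e^{-d}),\qquad N=2p(1-p)+\tfrac23x(x+2p-1).$$

Recall that $x\le p$. If $p\le1/3$, then $(1-p)^2N\le2p(1-p)^3\le27/128$. If $p>1/3$, then $N\le4p/3$, so $(1-p)^2N\le16/81<27/128$.

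Thus $|\Phi-pp'|$ is at most both $p'\delta$ and $\sqrt{27/128}\,\sqrt{1-e^{-d}}$. Averaging over $u$ and applying Cauchy–Schwarz proves (5), because $\sqrt{27/128}=3\sqrt6/16$. □

## B Many-Step Estimates

### B.1 Telescoping and energy bounds

Define

$$\mathcal H(g)=\tfrac12\mathbb E[(1-\sqrt R)^2(\Delta g)^2],\qquad \kappa(x)=\mathbb E[(1-\sqrt R)^2\mid X=x].$$

Since $(1-\sqrt R)^2\le1+r'$, we have $0\le\kappa\le2$. Let $\operatorname{osc}(g)$ be the essential supremum of $g$ minus its essential infimum. Lemma 2 and the symmetry of $X,X'$ give

$$\pi(\kappa)\le2\eta,\qquad \mathcal H(g)\le\eta\operatorname{osc}(g)^2,\qquad \mathcal H(g)\le2\pi(\kappa g^2). \tag{15}$$

For $g,v\in L^2(\pi)$, write $g_j=K^jg$ and $v_j=K_\star^jv$. Combine the identity $K^n-K_\star^n=\sum_{j<n}K^j(K-K_\star)K_\star^{n-1-j}$ with the polarization of (13). This gives

$$\langle g,(K^n-K_\star^n)v\rangle=\sum_{j<n}\tfrac12\mathbb E[(1-R)\,\Delta g_j\,\Delta v_{n-1-j}]. \tag{16}$$

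Factor $1-R=(1-\sqrt R)(1+\sqrt R)$. Cauchy–Schwarz and $\mathcal E\le\mathcal E_\star$ yield

$$|\langle g,(K^n-K_\star^n)v\rangle|\le2\sum_{j<n}\mathcal H(g_j)^{1/2}\,\mathcal E_\star(v_{n-1-j})^{1/2}. \tag{17}$$

For $0\le t\le1$ we have $\sum_{j<n}(1-t)t^{2j}\le1-t^n$. Lemma 1 and the spectral theorem therefore give

$$\sum_{j<n}\mathcal E(g_j)\le\langle g,(I-K^n)g\rangle,\qquad \sum_{j<n}\mathcal E_\star(v_j)\le\langle v,(I-K_\star^n)v\rangle. \tag{18}$$

### B.2 Proof of Theorem 2

Take $g=v=\mathbf 1_A$. All the functions $g_j,v_i$ take values in $[0,1]$, so

$$|(1-R)\,\Delta g_j\,\Delta v_i|\le|1-\sqrt R|\,\big(\sqrt R\,|\Delta g_j|+|\Delta v_i|\big).$$

Equations (14), (16), and (18), with Cauchy–Schwarz, give

$$\begin{aligned}|F_n(A,A^c)-\Omega_n(A,A^c)|&\le\sqrt\eta\sum_{j<n}\big(\mathcal E(g_j)^{1/2}+\mathcal E_\star(v_j)^{1/2}\big)\\&\le\sqrt{n\eta}\,\Big(\sqrt{F_n(A,A^c)}+\sqrt{\Omega_n(A,A^c)}\Big).\end{aligned}$$

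This proves (6).

Now let $v$ be arbitrary and put $\lambda=1-\gamma$. On mean-zero functions, the spectrum of $K_\star$ lies in $[0,\lambda]$. If $\lambda>0$, then $\sum_{j<n}\lambda^{-j}(1-t)t^{2j}\le1-t^n$ on this interval. Hence

$$\Big(\sum_{j<n}\mathcal E_\star(v_j)^{1/2}\Big)^2\le\tau_n\sum_{j<n}\lambda^{-j}\mathcal E_\star(v_j)\le\tau_n\langle v,(I-K_\star^n)v\rangle.$$

If $\lambda=0$, the outer inequality is immediate because $v_j$ is constant for $j\ge1$. Since $\operatorname{osc}(g_j)\le\operatorname{osc}(g)$, equations (15) and (17) imply

$$|\langle g,(K^n-K_\star^n)v\rangle|\le2\operatorname{osc}(g)\sqrt{\eta\,\tau_n\,\langle v,(I-K_\star^n)v\rangle}. \tag{19}$$

Take $g=\mathbf 1_A$ and $v=\mathbf 1_B$. Positivity gives $\Omega_n(B,B^c)\le\operatorname{Var}_\pi(\mathbf 1_B)\le1/4$, and (7) follows. □

### B.3 Proof of the upper bound in Theorem 4

Data processing gives $D_{\rm KL}(qK^n\|\pi)\le D_{\rm KL}(q\|\pi)\le D$. Pinsker's inequality then gives the bound $\sqrt D$.

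Write $\sqrt{dq/d\pi}=b+\xi$, where $b$ is constant and $\pi(\xi)=0$. By Jensen's inequality,

$$1\ge b=\mathbb E_q\big[(dq/d\pi)^{-1/2}\big]\ge e^{-D/2},$$

so $\|\xi\|^2=1-b^2\le D$. For any measurable $A$,

$$qK^n(A)-\pi(A)=2b\langle\mathbf 1_A,K^n\xi\rangle+\pi\big(\xi^2[K^n\mathbf 1_A-\pi(A)]\big).$$

The last term has absolute value at most $D$. The ideal gap and (19) give

$$|\langle\mathbf 1_A,K^n\xi\rangle|\le\tfrac12(1-\gamma)^n\|\xi\|+2\sqrt{\eta/\gamma}\,\|\xi\|.$$

The total is at most $(1-\gamma)^n\sqrt D+4D/\sqrt\gamma+D$, which proves (11). □

## C The Exceptional Set

### C.1 An obstacle problem

Identities between functions are understood $\pi$-almost everywhere. The parameter $z\in(0,1)$ runs through a fixed sequence increasing to $1$. The mass estimate below follows Garsia's proof of the maximal ergodic theorem.

**Lemma 3 (Localization).** *Let $\kappa\ge0$ be any bounded function and let $\theta>0$. There are a set $G$ with $\pi(G^c)\le\pi(\kappa)/\theta$ and bounded functions $V_z\ge0$ vanishing on $G$ such that*

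$$\pi\big((\kappa-\theta)\psi^2\big)\le\pi\big(V_z[\psi^2-z(K\psi)^2]\big)\qquad\text{for all }\psi\in L^2(\pi). \tag{20}$$

*Proof.* The map $V\mapsto(\kappa-\theta+zKV)_+$ is a contraction on $L^\infty(\pi)$. Let $V_z$ be its fixed point. Iterating from zero shows that $V_z$ increases with $z$. Put $N_z=\{V_z>0\}$ and $G=(\bigcup_zN_z)^c$.

By invariance of $\pi$,

$$\pi(V_z)=\int_{N_z}(\kappa-\theta+zKV_z)\,d\pi\le\pi(\kappa)-\theta\pi(N_z)+\pi(V_z).$$

So $\pi(N_z)\le\pi(\kappa)/\theta$. The sets $N_z$ increase, and the same bound holds for $G^c$.

Finally, $\kappa-\theta\le V_z-zKV_z$. Multiply by $\psi^2$ and integrate. Reversibility and $K(\psi^2)\ge(K\psi)^2$ give (20). □

### C.2 Proof of Theorem 3

Apply Lemma 3 with $\kappa$ from Appendix B.1 and $\theta=\varepsilon^2\gamma/2$. By (15), $\pi(G^c)\le4\eta/(\varepsilon^2\gamma)\le1/2$.

*Part (b).* The upper bound follows from Lemma 1. For the lower bound, first let $g$ be bounded. Let $T_zg$ be the unique bounded solution of

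$$\psi=\mathbf 1_{N_z^c}\,g+\mathbf 1_{N_z}\,zK\psi.$$

It exists by contraction. The operator $T_z$ is linear and preserves positivity, and $T_z1\ge\mathbf 1_G$. Hence $b=\pi(T_zg)/\pi(T_z1)$ is well defined and satisfies $|b|\le\|g\|_\infty$.

Set $\psi=T_z(g-b)$. Then $\pi(\psi)=0$, and $\psi+b=g$ on $G$. On $N_z$ we have $\psi^2=z^2(K\psi)^2$, so the right side of (20) is nonpositive. By (15) and the ideal gap,

$$\mathcal H(\psi)\le2\theta\|\psi\|^2\le\varepsilon^2\mathcal E_\star(\psi).$$

Minkowski's inequality gives $\mathcal E_\star(\psi)^{1/2}\le\mathcal E(\psi)^{1/2}+\mathcal H(\psi)^{1/2}$. Consequently,

$$(1-\varepsilon)^2\mathcal E_\star^G(g)\le(1-\varepsilon)^2\mathcal E_\star(\psi)\le\mathcal E(\psi). \tag{21}$$

The function $(I-zK)\psi$ vanishes on $N_z$, and $g-b-\psi$ vanishes outside $N_z$. Thus $\psi$ and $g-b-\psi$ are orthogonal for the positive form

$$\langle v,(I-zK)v\rangle=z\mathcal E(v)+(1-z)\|v\|^2.$$

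It follows that $z\mathcal E(\psi)\le z\mathcal E(g)+4(1-z)\|g\|_\infty^2$. Insert this into (21) and let $z\uparrow1$ to obtain

$$(1-\varepsilon)^2\mathcal E_\star^G(g)\le\mathcal E(g).$$

Both $(\mathcal E_\star^G)^{1/2}$ and $\mathcal E^{1/2}$ are seminorms bounded by $\|\cdot\|$, so this inequality extends to all of $L^2(\pi)$. Minimizing its right side over functions equal to $g$ on $G$ proves (9).

*Part (c).* Since $0\le K\le I$, the spectral theorem gives

$$\sum_{j\ge0}\langle g,K^jg\rangle=\sup_{v\in L^2(\pi)}\{2\langle g,v\rangle-\mathcal E(v)\},$$

with the value $+\infty$ allowed. If $g$ vanishes outside $G$, then $\langle g,v\rangle$ depends only on the restriction of $v$ to $G$. We may therefore replace $\mathcal E$ by $\mathcal E^G$. The same holds for $K_\star$. Applying (9) and rescaling $v$ proves (10).

*Part (a).* Put $p=\pi(A)/\pi(G)$ and $\sigma^2=\pi(A)\pi(A^c)$, and write

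$$\mathbf 1_A=g+p\mathbf 1_G.$$

Then $g$ has mean zero and vanishes outside $G$. Moreover,

$$\|g\|^2=\pi(A)(1-p)\le\sigma^2,\qquad p^2\le p\le2\pi(A)\le4\sigma^2.$$

Apply (20) to $g_j=K^jg$, multiply by $z^j$, and sum over $j<n$. The right side telescopes to

$$\pi(V_zg^2)-z^n\pi(V_zg_n^2)\le0,$$

because $V_zg=0$. Letting $z\uparrow1$ and using (15) gives

$$\sum_{j<n}\mathcal H(g_j)\le\varepsilon^2\gamma\sum_{j<n}\|g_j\|^2.$$

Positivity gives $\|g_j\|^2\le\langle g,K^jg\rangle$. Part (c) and $\varepsilon\le1/2$ therefore imply

$$\sum_{j<n}\|g_j\|^2\le\min\{n,4/\gamma\}\,\sigma^2\le8\tau_n\sigma^2.$$

The last step uses $\gamma\tau_n\ge1-e^{-n\gamma}\ge\frac12\min\{n\gamma,1\}$.

Now (17), Cauchy–Schwarz, and (18) give

$$|\langle g,(K^n-K_\star^n)\mathbf 1_B\rangle|\le4\sqrt2\,\varepsilon\sqrt{\gamma\tau_n\sigma^2\,\Omega_n(B,B^c)}.$$

For the remaining term, use (19) with $p\le2\sigma$ and $\eta\le\varepsilon^2\gamma/8$:

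$$|\langle p\mathbf 1_G,(K^n-K_\star^n)\mathbf 1_B\rangle|\le\sqrt2\,\varepsilon\sqrt{\gamma\tau_n\sigma^2\,\Omega_n(B,B^c)}.$$

Finally, the ideal gap gives $\gamma\tau_n\sigma^2=(1-(1-\gamma)^n)\sigma^2\le\Omega_n(A,A^c)$. Adding the two bounds proves (8), since $5\sqrt2<8$. □

### C.3 Large conditional mismatch

**Proposition 1 (Comparison without uniform domination).** *Let $\gamma>0$, $c\in(0,1]$, and $\varepsilon\in(0,1)$. There is a set $G$ such that*

$$\pi(G^c)\le\frac{4P(f<ch)}{\varepsilon^2\gamma},\qquad \mathcal E^G\ge c(1-\varepsilon)^2\,\mathcal E_\star^G.$$

*Proof.* Let $\kappa(x)=\mathbb E[\mathbf 1\{R<c\}\mid X=x]$, so that $\pi(\kappa)\le2P(f<ch)$. Since $1\le\sqrt{R/c}+\mathbf 1\{R<c\}$,

$$\mathcal E_\star(\psi)^{1/2}\le(\mathcal E(\psi)/c)^{1/2}+\big(2\pi(\kappa\psi^2)\big)^{1/2}.$$

Apply Lemma 3 with this $\kappa$ and $\theta=\varepsilon^2\gamma/2$. If $\pi(G)=0$, both trace forms vanish. Otherwise the proof of Theorem 3(b) applies, with $\mathcal E(\psi)/c$ on the right of (21). □

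If $f\ge ch$ almost everywhere, then $G$ has full measure. Letting $\varepsilon\to0$ recovers the bound $\operatorname{Gap}(K)\ge c\gamma$ of Anonymous (2026, Proposition 4).
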